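\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{myassum}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ds}{\Dc^{\mathrm{s}}}
\newcommand{\Otilde}{\widetilde{\Oc}}
\newcommand{\eps}{\epsilon}

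\title{An Infinite Hierarchy of Regret Rates for Bandits\\ Under Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safe bandit problem, every action must satisfy constraints that depend on the unknown parameter and whose values may never be observed. The known regret bounds for linear problems of this kind are of order $\sqrt T$ and $T^{2/3}$. We show that these are the two ends of an infinite hierarchy. For any polytope of actions and any number of linear constraints, the optimal regret at each interior parameter is either polylogarithmic or, up to logarithmic factors, one of
\[
T^{2/3},\quad T^{4/7},\quad T^{8/15},\quad T^{16/31},\quad\ldots,\quad T^{1/2}.
\]
The rate is determined by an explicit invariant, the safety depth, and one algorithm attains it at every parameter. Each rate above $T^{1/2}$ in this list is also the minimax rate of a problem with two constraints. The classification rests on a general result that needs neither linearity nor convexity. For arbitrary unknown safe sets, we define a safe information ratio and prove that it lower bounds the regret of every safe policy at every instance. We then give an algorithm that matches its worst-case value on any class of bounded eluder dimension, up to logarithmic factors in the regret and the risk and an additive $\Otilde(\sqrt T)$ term.
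\end{abstract}

\section{Introduction}

A stochastic bandit algorithm learns by trying actions whose consequences are uncertain. When it operates a physical system, some actions must never be tried, and which ones they are depends on the parameter being learned. The learner then has to find a good action and also collect enough evidence that the action is safe. The actions that supply this evidence must themselves be safe.

Amani, Alizadeh and Thrampoulidis \cite{amani} introduced a basic model of this situation. An action $x$ has expected loss $\mu^\top x$ and is safe if $\mu^\top Bx\le c$. Only the loss is observed. They proved regret $\Otilde(\sqrt T)$ when the optimal action has a known positive safety gap $\Delta=c-\mu^\top Bx^*$, and regret $\Otilde(T^{2/3})$ in general. They asked for lower bounds that apply to all safe policies, and whether $T^{2/3}$ can be improved when $\Delta=0$. They also proposed studying multiple constraints and generalized linear models.

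In this paper, we determine the optimal rate for every polyhedral instance of this model with an interior parameter, and we allow any number of constraints. When $\Delta=0$, the rate depends on an invariant $k\in\{1,\ldots,d-1\}\cup\{\infty\}$ that we call the \emph{safety depth}. Up to logarithmic factors, the optimal regret is $T^{\rho_k}$, where
\begin{equation}\label{eq:rho}
\rho_k:=\frac{1}{2-2^{-k}},\qquad \rho_1=\frac23,\quad\rho_2=\frac47,\quad\rho_3=\frac8{15},\quad\ldots,\quad\rho_\infty=\frac12 .
\end{equation}
The lower bound holds even for a safe policy designed for the instance at hand. The upper bound is attained by one algorithm that knows neither $\Delta$ nor $k$ (Theorem \ref{thm:class}). With two constraints, every finite depth occurs on an open set of parameters, and $T^{\rho_k}$ occurs as a minimax rate (Theorem \ref{thm:minimax}).

The new exponents arise because evidence of safety can be acquired in steps. The learner first spends $n_0$ rounds on costly exploration. This lets her approach one optimal action to within a margin $n_0^{-1/2}$. Playing there for $n_1$ rounds need not improve that margin, but it may let her approach a second optimal action to within $n_1^{-1/2}$. If this can be repeated $k$ times, her regret is about
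\[
n_0+\frac{n_1}{\sqrt{n_0}}+\frac{n_2}{\sqrt{n_1}}+\cdots+\frac{T}{\sqrt{n_{k-1}}},
\]
whose minimum is of order $T^{\rho_k}$.

To prove that nothing better is possible, we study safe bandits with arbitrary losses and arbitrary safe sets. Section \ref{sec:algo} defines the \emph{safe information ratio} and an algorithm, Safe-IR, that minimizes it greedily. Section \ref{sec:theory} shows that this one-step quantity bounds the minimax regret from both sides (Theorems \ref{thm:lower} and \ref{thm:upper}), and then evaluates it for polytopes. The two general theorems also cover generalized linear models, nonconvex decision sets and side information. Section \ref{sec:unknown} removes the need to know the depth. The proofs are in the appendices.

\medskip
\noindent{\bf Notation.} We write $\|x\|$ for the Euclidean norm, $e_1,\ldots,e_d$ for the standard basis, $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. Probabilities under the parameter $\nu$ are denoted by $\Pb_\nu$. The notation $\Otilde$ hides logarithmic factors.

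\subsection{Safe stochastic bandit problem}\label{sec:form}

\noindent{\bf Cost model.} The learner knows a decision set $\Dc_0$, a parameter set $\Theta$, and functions $f_\nu:\Dc_0\to\R^p$ for $\nu\in\Theta$. The true parameter $\mu\in\Theta$ is unknown. In round $t\in[T]$ she plays $x_t\in\Dc_0$ and observes $y_t=f_\mu(x_t)+\eta_t$. The first coordinate of $f_\nu$ is the expected loss, denoted by $\ell_\nu$. Any other coordinates are side information.

\noindent{\bf Safety Constraint.} Each $\nu\in\Theta$ has a known safe set $\Ds(\nu)\subseteq\Dc_0$. We assume no relation between $\Ds(\nu)$ and $f_\nu$. A possibly randomized policy is \emph{$\delta$-safe} if
\[
\Pb_\nu\big(x_t\in\Ds(\nu)\text{ for all }t\in[T]\big)\ge1-\delta\qquad\text{for every }\nu\in\Theta .
\]

\noindent{\bf Regret.} Let $\ell^*(\nu)=\inf_{x\in\Ds(\nu)}\ell_\nu(x)$ and $g_\nu(x)=(\ell_\nu(x)-\ell^*(\nu))_+$. The regret is $R_T=\sum_{t=1}^Tg_\mu(x_t)$. It equals the usual pseudo-regret whenever all actions are safe.

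\noindent{\bf Goal.} We seek the smallest regret compatible with safety on all of $\Theta$. For a target class $\Mc\subseteq\Theta$ and standard Gaussian noise, let $\mathfrak R_{T,\delta}(\Mc)$ be the infimum of all $r$ such that some $\delta$-safe policy has $\Pb_\mu(R_T\le r)\ge1-\delta$ for every $\mu\in\Mc$. The minimax regret is $\mathfrak R_{T,\delta}(\Theta)$. Even $\mathfrak R_{T,\delta}(\{\mu\})$ can be large, because a learner who guesses $\mu$ correctly must stay safe in case the guess is wrong.

\subsection{Related Works}

Most work after \cite{amani} gives the learner a noisy measurement of the constraint. Regret $\Otilde(\sqrt T)$ is then attainable on convex and star-convex sets \cite{moradipari,pacchiano,roful}. Pacchiano et al.\ \cite{pacchiano} also prove a worst-case lower bound and treat nonlinear classes through the eluder dimension. They note that their rate does not directly transfer to the model of \cite{amani}, except in special cases such as $B=I$. Hutchinson et al.\ \cite{sharp} give upper bounds in terms of the geometry of the constraint set. Gangrade et al.\ \cite{gangrade} study polytopes when some violations are tolerated. Sui et al.\ \cite{sui} expand a certified safe set step by step in Gaussian process optimization. For safe best-arm identification, Wang et al.\ \cite{wang} prove a lower bound by giving the learner the set of arms she may pull. Saligrama \cite{saligrama} studies the information available to a safe controller before it commits. We are not aware of earlier work that identifies the rates \eqref{eq:rho} in safe bandits.

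Our complexity measure follows the information ratio of Russo and Van Roy \cite{ids}, its frequentist form \cite{kirschner}, and the decision-estimation coefficient \cite{dec}. In those works the set of permitted actions is known. Here it depends on which parameters remain plausible, and this dependence produces the hierarchy. Our lower bound uses a change of measure in the manner of Lai and Robbins \cite{lai}. Our upper bound uses the eluder dimension \cite{eluder}. The split of the regret into two terms and the device of shrinking an action towards the origin are as in \cite{amani}.

Linear partial monitoring with finitely many actions has no minimax rates between $\sqrt T$ and $T^{2/3}$ \cite{kirschner}, although partial monitoring games with infinitely many outcomes can have them \cite{lattimore}. The exponents \eqref{eq:rho} are familiar from bandits restricted to $k+1$ batches \cite{perchet,gao}. Our learner has no such restriction. The recursion that defines the depth is a polyhedral relative of the invariant subspace algorithm of geometric control \cite{wonham}.

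\section{A Safe-IR Algorithm}\label{sec:algo}

Safe-IR is summarized in Algorithm \ref{algo:main}. It chooses an optimistic parameter and plays a low-risk action that has little regret per unit of information under that parameter. We first state the assumptions, then define the ratio, and then specify the stages of the algorithm.

\subsection{Model Assumptions}

\begin{myassum}[Noise]\label{a:noise}
Given the history and $x_t$, each coordinate of $\eta_t$ is zero-mean and $1$-sub-Gaussian. In all lower bounds the $\eta_t$ are independent $\mathcal N(0,I_p)$ vectors.
\end{myassum}

\begin{myassum}[Boundedness]\label{a:bounded}
For some known $b\ge1$, we have $\|f_\nu(x)\|\le b$ for all $\nu\in\Theta$ and $x\in\Dc_0$.
\end{myassum}

\begin{myassum}[A known safe action]\label{a:safe}
Some $x_0\in\Dc_0$ belongs to $\Ds(\nu)$ for every $\nu\in\Theta$.
\end{myassum}

As usual, we take the sets, functions and near-minimizers below to be measurable.

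The upper bound involves the eluder dimension \cite{eluder}. Let $D\ge1$ be an integer such that, for every $\eps\ge T^{-1/2}$, there is no sequence $(a_j,\nu_j,\nu_j')_{j\in[D+1]}$ in $\Dc_0\times\Theta\times\Theta$ with
\begin{equation}\label{eq:eluder}
\|f_{\nu_j}(a_j)-f_{\nu'_j}(a_j)\|>\eps
\quad\text{and}\quad
\sum_{i<j}\|f_{\nu_j}(a_i)-f_{\nu'_j}(a_i)\|^2\le\eps^2\qquad\text{for all }j .
\end{equation}
For bounded linear models in $\R^d$ one may take $D=\Oc(d\log T)$. The same holds for generalized linear models whose link has derivative bounded above and away from zero \cite{eluder}. The safe sets play no part in the definition of $D$.

\subsection{The safe information ratio}

Suppose that the parameters in $\Ac\subseteq\Theta$ have not been ruled out. The information offered by an action is measured by its width,
\[
w_\Ac(x):=\sup_{\nu,\nu'\in\Ac}\|f_\nu(x)-f_{\nu'}(x)\| .
\]
Let $\Pc_\delta(\Ac)$ be the set of distributions $\pi$ on $\Dc_0$ with $\pi(\Ds(\nu))\ge1-\delta$ for every $\nu\in\Ac$. It contains the point mass at $x_0$. For real $T>0$, the \emph{safe information ratio} at $\mu$ is
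\begin{equation}\label{eq:Psi}
\Psi_{T,\delta}(\mu):=\sup_{\Ac:\ \mu\in\Ac\subseteq\Theta}\ \ \inf_{\pi\in\Pc_\delta(\Ac)}\ \ \esssup_{x\sim\pi}\ \frac{g_\mu(x)}{1/T+w_\Ac(x)^2}.
\end{equation}
It is nondecreasing in $T$, nonincreasing in $\delta$, and at most $2bT$. We write $\Psi_{T,\delta}(\Mc)=\sup_{\mu\in\Mc}\Psi_{T,\delta}(\mu)$.

An action whose ratio exceeds $r$ costs more than $r$ if it is played for $T$ rounds. It also costs more than $r$ per unit of information about $\Ac$. Thus \eqref{eq:Psi} looks for a set of alternatives that leaves the learner no cheap way either to exploit or to explore.

\begin{remark}
Distributions are needed in \eqref{eq:Psi}. Let $x_0$ have loss $1$, and let $N$ other actions have loss $0$, with an unknown one of them unsafe. Then $\Psi_{T,0}=T$ and $\Psi_{T,1/N}=0$. Accordingly, a policy that plays only certified actions has regret $T$, while a $(1/N)$-safe policy can have regret $0$.
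\end{remark}

\subsection{Stages of the algorithm}

The algorithm uses the constants
\begin{equation}\label{eq:constants}
K=D\lceil\log_2(2b\sqrt T)\rceil+1,\qquad \beta=32Dp\log\frac{2pK}{\delta},\qquad \Gamma=K(\beta+4b^2).
\end{equation}
For fixed $b$ we have $\Gamma=\Otilde(pD^2)$. Each stage draws one action and repeats it until its width has fallen by a factor $2\sqrt D$. Repetition carries no further risk, and we will see that there are at most $K$ stages.

\begin{algorithm}[h]
\caption{Safe-IR}\label{algo:main}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, level $\delta$, target class $\Mc\subseteq\Theta$. Set $\Cc_1=\Theta$.
\For{stages $j=1,2,\ldots$, until $T$ rounds have been played,}
\State If $\Cc_j\cap\Mc=\emptyset$, play $x_0$ in all remaining rounds.
\State Choose $\tilde\mu_j$ to minimize $\ell^*$ over $\Cc_j\cap\Mc$, up to an error $1/T$.
\State Choose $\pi_j\in\Pc_\delta(\Cc_j)$ to minimize $\esssup_{x\sim\pi_j}\dfrac{g_{\tilde\mu_j}(x)}{\Gamma/T+w_{\Cc_j}(x)^2}$, up to an error $1$.
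\State Draw $a_j\sim\pi_j$ and set $w_j=w_{\Cc_j}(a_j)$.
\State Play $a_j$ for $\lceil\beta/w_j^2\rceil$ rounds, or until the horizon. Let $\bar y_j$ be the mean observation.
\State $\Cc_{j+1}=\{\nu\in\Cc_j:\ \|f_\nu(a_j)-\bar y_j\|\le w_j/(4\sqrt D)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis of Safe-IR}\label{sec:theory}

\subsection{The regret of safety}

Every safe policy pays the safe information ratio at every parameter. This requires no assumption on the policy's regret at other parameters.

\begin{theorem}[Lower bound at every instance]\label{thm:lower}
Let Assumptions \ref{a:noise}--\ref{a:safe} hold and let $\delta\in(0,0.1)$. For every $\delta$-safe policy and every $\mu\in\Theta$,
\[
\Pb_\mu\left(R_T\ge\frac{\Psi_{T,10\delta}(\mu)}{2\log(1/\delta)}\right)\ge\frac12 .
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, considers the first action with a small ratio. A policy with low regret must play such an action. It has learned almost nothing about $\Ac$ by that time, since all earlier information was expensive. The law of this one action must therefore be nearly safe for each member of $\Ac$.

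\subsection{General upper bound}

\begin{theorem}[General upper bound]\label{thm:upper}
Let Assumptions \ref{a:noise}--\ref{a:safe} hold. Fix $\delta\in(0,1)$ and $\Mc\subseteq\Theta$. Then Safe-IR is $(K+1)\delta$-safe. For every $\mu\in\Mc$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
R_T\le\sqrt{\Gamma T}+2\Gamma\big(\Psi_{T/\Gamma,\delta}(\Mc)+1\big)+1 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:upper}. The first term of \eqref{eq:upper} is the usual cost of learning, which is $\Otilde(d\sqrt T)$ for linear models. The second is the cost of safety. For $\delta<0.1$ and fixed $b$, the two theorems give
\begin{equation}\label{eq:sandwich}
\frac{\Psi_{T,10\delta}(\Mc)}{2\log(1/\delta)}\ \le\ \mathfrak R_{T,\delta}(\Mc)\ \le\ \Otilde\Big(pD^2\big(\Psi_{T,\delta/(K+1)}(\Mc)+1\big)+D\sqrt{pT}\Big).
\end{equation}
The left inequality also holds for each singleton in $\Mc$. So, up to the displayed terms and the change of level, safe learning on a class costs no more than safely acting on a correct guess of its hardest member.

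\begin{remark}
Consider the linear model with observed constraints, threshold $c>0$, and a compact decision set that is star-shaped about the origin. Given $\Ac\ni\mu$, the action $x=cx^*/(c+w_\Ac(x^*))$ is safe for all of $\Ac$ and has $g_\mu(x)\le b\,w_\Ac(x)/c$. Hence $\Psi_{T,0}\le b\sqrt T/(2c)$, and \eqref{eq:upper} is at most $(1+b/c)\sqrt{\Gamma T}+2\Gamma+1$. This recovers the rate of \cite{pacchiano,roful}.
\end{remark}

\subsection{Problem dependent rates}

We now evaluate \eqref{eq:Psi} in the model of \cite{amani}, with $m$ unobserved constraints.

\begin{myassum}[Linear model]\label{a:linear}
The set $\Dc_0\subset\R^d$ is a polytope with the origin in its interior, and $\Theta\subset\R^d$ is a closed Euclidean ball. We have $p=1$ and $f_\nu(x)=\nu^\top x$. For known matrices $B_1,\ldots,B_m$ and a known $c>0$,
\[
\Ds(\nu)=\{x\in\Dc_0:\ \nu^\top B_ix\le c\text{ for all }i\in[m]\}.
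\]
\end{myassum}

This implies Assumptions \ref{a:bounded} and \ref{a:safe}. Indeed, there is a known $\kappa>0$ such that every $x$ with $\|x\|\le\kappa$ is safe for all of $\Theta$.

Let $F=F(\mu)$ be the polytope of optimal safe actions, and let
\[
\Ic=\Ic(\mu):=\{i\in[m]:\ \mu^\top B_ix=c\text{ for all }x\in F\}.
\]
For one constraint, $\Ic\ne\emptyset$ means that every optimal action has $\Delta=0$. Starting from $W_{-1}=\R^d$, define for $j\ge0$
\begin{equation}\label{eq:chain}
F_j:=\{x\in F:\ B_ix\in W_{j-1}\text{ for all }i\in\Ic\},\qquad W_j:=\spn F_j .
\end{equation}
Thus $F_0=F$, and $F_j$ consists of the optimal actions whose binding constraints can be evaluated from the losses of actions in $F_{j-1}$. The \emph{safety depth} is
\[
k(\mu):=\min\{j:\ F_j=\emptyset\},
\]
with $k(\mu)=\infty$ if no $F_j$ is empty. It can be computed by linear programming. The subspaces $W_j$ decrease, and the recursion is stationary once two consecutive ones agree. If $\Ic=\emptyset$ the depth is infinite, and otherwise $0\notin F$. Hence a finite depth is at most $d-1$.

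\begin{lemma}[Lower bound on the ratio]\label{lem:Psilow}
Let Assumption \ref{a:linear} hold. Let $\mu$ be an interior point of $\Theta$ with $\Ic(\mu)\ne\emptyset$ and depth $k$. There is $a>0$ such that $\Psi_{T,0.1}(\mu)\ge aT^{\rho_k}$ for all large $T$.
\end{lemma}

The matching upper bound must be uniform over a target class, so we need a quantitative form of depth. For $k\in[d]\cup\{\infty\}$ and $H\ge1$, let $\Theta_k(H)$ be the set of $\nu\in\Theta$ for which there are a set $J\subseteq[m]$, a point $x^\circ\in F(\nu)$, and $d\times d$ matrices $X_j$ and $\Lambda_{ij}$ such that:
\begin{enumerate}
\item[(i)] $\nu^\top B_ix^\circ\le c-1/H$ for all $i\notin J$;
\item[(ii)] the columns of $X_j$ belong to $F(\nu)$, for $0\le j<k$;
\item[(iii)] $B_iX_j=X_{j-1}\Lambda_{ij}$ for $i\in J$ and $1\le j<k$, and the entries of $\Lambda_{ij}$ lie in $[-H,H]$.
\end{enumerate}
For $k=\infty$ we also require that $X_j$ and $\Lambda_{ij}$ do not depend on $j$. Lemma \ref{lem:separate} below shows that $\nu\in\Theta_k(H)$ for some $H$ exactly when $k(\nu)\ge k$.

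\begin{lemma}[Upper bound on the ratio]\label{lem:Psiup}
Let Assumption \ref{a:linear} hold. There is a constant $C$, depending only on $\Dc_0$, $\Theta$, $(B_i)$ and $c$, such that $\Psi_{T,0}(\mu)\le CH^2T^{\rho_k}$ for all $\mu\in\Theta_k(H)$ and $T\ge1$.
\end{lemma}

These lemmas are proved in Appendix \ref{app:ratio}. They lead to the classification.

\begin{theorem}[Classification]\label{thm:class}
Let Assumptions \ref{a:noise} and \ref{a:linear} hold.
\begin{enumerate}
\item[(a)] Let $\mu$ be an interior point of $\Theta$ with $\Ic(\mu)\neq\emptyset$. There is $a>0$ such that, for all large $T$, every $0.01$-safe policy has $R_T\ge aT^{\rho_{k(\mu)}}$ with $\Pb_\mu$-probability at least $1/2$.
\item[(b)] Algorithm \ref{algo:general}, which knows only $\Dc_0$, $\Theta$, $(B_i)$, $c$ and $T\ge3$, is $(1/T)$-safe. For every $\mu\in\Theta$ there is $T_0(\mu)$ such that, for $T\ge T_0(\mu)$, with probability at least $1-1/T$,
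\[
R_T=\begin{cases}\Oc(\log^2T)&\text{if }\Ic(\mu)=\emptyset,\\[2pt] \Otilde\big(T^{\rho_{k(\mu)}}\big)&\text{if }\Ic(\mu)\neq\emptyset.\end{cases}
\]
\end{enumerate}
\end{theorem}

This answers the question of \cite{amani} on polytopes: when $\Delta=0$, the exponent $2/3$ can be improved if and only if $Bx\in\spn F$ for some $x\in F$. If the optimum $x^*$ is unique, the exponent is $1/2$ when $x^*$ is an eigenvector of $B$, and $2/3$ otherwise.

Every finite depth occurs with one constraint. Take $d=k+1$, $\Dc_0=\conv\{\pm e_1,\ldots,\pm e_k,\pm e_d/2\}$, $\mu=-(1,\ldots,1)$ and $c=1$. Let $Be_l=-e_{l+1}$ for $l\le k$, and $Be_d=0$. Then $F_j=\conv\{e_1,\ldots,e_{k-j}\}$ for $j<k$, and $F_k=\emptyset$.

\subsection{Minimax rates}

In the last example, the ties between optimal actions disappear under a small change of $\mu$. With two constraints they can persist. Let $A$ be the cyclic shift of the coordinates, and take $B_1=-I+A$ and $B_2=-I-A$. An action is then safe when
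\begin{equation}\label{eq:example}
|\mu^\top Ax|\le c+\mu^\top x .
\end{equation}

\begin{theorem}[Minimax hierarchy]\label{thm:minimax}
Fix an integer $k\ge1$. Let $d=k+1$, $\Dc_0=[-1,1]^d$ and $c=1/4$, with constraints \eqref{eq:example}. If $\Theta$ is a sufficiently small ball centered at $e_1$, then every $\mu\in\Theta$ has depth $k$. Moreover, there is $a>0$ such that, for large $T$ and $1/T\le\delta\le0.01$,
\[
a\,T^{\rho_k}\le\mathfrak R_{T,\delta}(\Theta)\le\Otilde(T^{\rho_k}).
\]
\end{theorem}

For example, a three-dimensional linear bandit on the cube has minimax regret $T^{4/7}$, up to logarithmic factors. Depth does not depend on $\Theta$. So if $\Theta$ is a ball of radius greater than $1$ about the origin, Theorem \ref{thm:class} gives the rate $T^{\rho_k}$ on an open set of parameters. Theorems \ref{thm:class} and \ref{thm:minimax} are proved in Appendix \ref{app:class}.

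\section{Unknown Safety Depth}\label{sec:unknown}

A learner who knows that $\mu\in\Theta_k(H)$ can run Safe-IR with this target class. Otherwise she has to select the class from data. The depth is discontinuous in $\mu$, so the depth of an estimate of $\mu$ is not a reliable guide. We use the following fact instead.

\begin{lemma}[Separation]\label{lem:separate}
Let Assumption \ref{a:linear} hold, and let $\mu\in\Theta$ and $k\in[d]\cup\{\infty\}$. If $k(\mu)\ge k$, then $\mu\in\Theta_k(H)$ for all large $H$. If $k(\mu)<k$, then there is $N$ such that $\dist(\mu,\Theta_k(H))\ge H^{-N}$ for all large $H$.
\end{lemma}

Algorithm \ref{algo:general} takes $H=\log T$ and selects the largest depth consistent with a short pure exploration phase, in the spirit of Hodges' estimator. Its subroutine $\textsc{Explore}(n)$ plays each of $\kappa e_1,\ldots,\kappa e_d$ for $n$ rounds. It forms $\hat\mu$ by dividing the $d$ sample means by $\kappa$, and returns the ball about $\hat\mu$ of radius $\kappa^{-1}\sqrt{2d\log(6dT)/n}$. By the sub-Gaussian tail bound, this ball contains $\mu$ with probability at least $1-1/(3T)$.

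\begin{algorithm}[h]
\caption{Safe-IR with unknown depth (stopped after $T$ rounds in total)}\label{algo:general}
\begin{algorithmic}[1]
\State $\Bc_1=\textsc{Explore}(\lceil\log^2T\rceil)$.
\State Let $V$ be the set of vertices of $\Dc_0$ that minimize $\nu^\top x$ over $\Dc_0$ for some $\nu\in\Bc_1$.
\State If a point of $\conv V$ is safe for every $\nu\in\Bc_1\cap\Theta$, play it in all remaining rounds.\label{line:commit}
\State $\Bc_2=\textsc{Explore}(\lceil\sqrt T\rceil)$.
\State Let $\hat k$ be the largest $k\in[d]\cup\{\infty\}$ with $\Bc_2\cap\Theta_k(\log T)\ne\emptyset$, or $1$ if there is none.
\State Run Safe-IR with horizon $T$, level $\delta=1/(3T(K+1))$ and $\Mc=\Theta_{\hat k}(\log T)$.
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

The regret of safe learning is governed by the ratio \eqref{eq:Psi}, for arbitrary safe sets and any class of bounded eluder dimension. In linear bandits on polytopes, the safety gap decides whether the regret is polynomial, and the safety depth decides the exponent. Several questions remain. The two sides of \eqref{eq:sandwich} differ by factors polynomial in $D$, in both the regret and the level $\delta$. The threshold $T_0(\mu)$ in Theorem \ref{thm:class} is not uniform in $\mu$, and we have not determined the best uniform trade-off between nearby instances. Our results are statistical, and we do not claim that Safe-IR can be implemented efficiently. Finally, it would be interesting to evaluate \eqref{eq:Psi} on curved decision sets.

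\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\gamma=1/(2\log(1/\delta))<1/2$, and let $\Gc_t=\sigma(x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t)$.

\begin{lemma}[Change of measure]\label{lem:change}
Let $\tau$ be a $(\Gc_t)$-stopping time. Let $E\in\Gc_\tau$ be an event on which $\tau\le T$ and $\sum_{t<\tau}\|f_\nu(x_t)-f_\mu(x_t)\|^2\le\gamma$. If $\Pb_\nu(E)\le\delta$, then $\Pb_\mu(E)\le5\delta$.
\end{lemma}

\begin{proof}
Let $v_t=f_\nu(x_t)-f_\mu(x_t)$, and define
\[
M_t=\sum_{s<t}v_s^\top(y_s-f_\mu(x_s)),\qquad Q_t=\sum_{s<t}\|v_s\|^2 .
\]
Under $\Pb_\mu$, the process $\exp(-M_t/\gamma-Q_t/(2\gamma^2))$ is a nonnegative martingale of mean one. On $E\cap\{M_\tau\le-1\}$ its value at time $\tau$ is at least $e^{1/(2\gamma)}=1/\delta$. This event therefore has $\Pb_\mu$-probability at most $\delta$.

The density of $\Pb_\nu$ with respect to $\Pb_\mu$ on $\Gc_t$ is $\exp(M_t-Q_t/2)$. On $E\cap\{M_\tau>-1\}$ its value at time $\tau$ is at least $e^{-5/4}>1/4$. This event therefore has $\Pb_\mu$-probability at most $4\Pb_\nu(E)\le4\delta$.
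\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that the conclusion fails. Then there is $0<r<\Psi_{T,10\delta}(\mu)$ with $\Pb_\mu(R_T\le\gamma r)>1/2$. Fix any $\Ac\subseteq\Theta$ containing $\mu$, and define
\[
\tau=\min\big\{t:\ g_\mu(x_t)\le r\,(1/T+w_\Ac(x_t)^2)\big\},\qquad
E=\Big\{\tau\le T,\ \sum_{t<\tau}w_\Ac(x_t)^2\le\gamma\Big\},
\]
with $\tau=\infty$ if there is no such round. If $\tau=\infty$, then $R_T>r$. If $\tau\le T$, then $R_T\ge r\sum_{t<\tau}w_\Ac(x_t)^2$. Hence $\{R_T\le\gamma r\}\subseteq E$, and $\Pb_\mu(E)>1/2$.

Let $\pi$ be the law of $x_\tau$ under $\Pb_\mu(\,\cdot\mid E)$. For $\nu\in\Ac$, the event $E\cap\{x_\tau\notin\Ds(\nu)\}$ has $\Pb_\nu$-probability at most $\delta$, because the policy is $\delta$-safe. By Lemma \ref{lem:change}, its $\Pb_\mu$-probability is at most $5\delta$. Thus $\pi\in\Pc_{10\delta}(\Ac)$. By the definition of $\tau$, the ratio in \eqref{eq:Psi} is at most $r$ almost surely under $\pi$. Since $\Ac$ was arbitrary, $\Psi_{T,10\delta}(\mu)\le r$, a contradiction.
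\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Preliminaries}

\paragraph{There are at most $K$ stages.} A stage with $w_j\le T^{-1/2}$ is the last one, since $\beta\ge1$. All other stages have $w_j\in(T^{-1/2},2b]$. Cover this range by $\lceil\log_2(2b\sqrt T)\rceil$ intervals $(\eps,2\eps]$ with $\eps\ge T^{-1/2}$.

Suppose that $D+1$ stages have widths in the same interval. For each such stage $j$, choose $\nu_j,\nu'_j\in\Cc_j$ with $\|f_{\nu_j}(a_j)-f_{\nu'_j}(a_j)\|>\eps$. Both parameters survived each earlier stage $i$ in this group, so
\[
\|f_{\nu_j}(a_i)-f_{\nu'_j}(a_i)\|\le\frac{2w_i}{4\sqrt D}\le\frac{\eps}{\sqrt D}.
\]
There are at most $D$ such $i$. This gives a sequence satisfying \eqref{eq:eluder}, which is impossible. The bound $K$ follows.

Let $n_j\le\beta/w_j^2+1$ be the length of stage $j$. We obtain
\begin{equation}\label{eq:total}
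\sum_jn_j\le T,\qquad\sum_jn_jw_j^2\le K(\beta+4b^2)=\Gamma .
\end{equation}

\paragraph{The true parameter survives.} Fix any $\mu\in\Theta$, and condition on the history up to the draw of $a_j$. If the stage is not cut short by the horizon, its length is a fixed number $n_j\ge\beta/w_j^2$. A union bound over the $p$ coordinates bounds the conditional probability of $\|\bar y_j-f_\mu(a_j)\|>w_j/(4\sqrt D)$ by
\[
2p\exp\Big(-\frac{n_jw_j^2}{32Dp}\Big)\le\frac\delta K .
\]
Hence the event $\mathcal E$ that $\mu$ belongs to every confidence set used by the algorithm has probability at least $1-\delta$.

\paragraph{Safety.} On $\{\mu\in\Cc_j\}$, the draw $a_j$ is unsafe with conditional probability at most $\delta$. There are at most $K$ draws, and $x_0$ is safe. The probability of any unsafe action is therefore at most $\Pb_\mu(\mathcal E^c)+K\delta\le(K+1)\delta$.

\subsection{Completing the proof of Theorem \ref{thm:upper}}

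Let $\mu\in\Mc$ and assume $\mathcal E$. Then $\mu\in\Cc_j\cap\Mc$ in every stage, so $\ell^*(\tilde\mu_j)\le\ell^*(\mu)+1/T$. Consequently,
\[
g_\mu(a_j)\le\underbrace{|\ell_\mu(a_j)-\ell_{\tilde\mu_j}(a_j)|}_{\rm Term~I}+\underbrace{g_{\tilde\mu_j}(a_j)}_{\rm Term~II}+\frac1T .
\]
Term I is at most $w_j$. By \eqref{eq:total} and the Cauchy--Schwarz inequality, $\sum_jn_jw_j\le\sqrt{\Gamma T}$.

For Term II, the set $\Cc_j$ contains $\tilde\mu_j\in\Mc$, so it is admissible in the definition of $\Psi_{T/\Gamma,\delta}(\tilde\mu_j)$. By the choice of $\pi_j$, almost surely
\[
g_{\tilde\mu_j}(a_j)\le\big(\Psi_{T/\Gamma,\delta}(\Mc)+1\big)\big(\Gamma/T+w_j^2\big).
\]
By \eqref{eq:total}, $\sum_jn_j(\Gamma/T+w_j^2)\le2\Gamma$. Summing over the rounds gives \eqref{eq:upper}. \qed

\section{Proof of Lemmas \ref{lem:Psilow} and \ref{lem:Psiup}}\label{app:ratio}

We write $g=g_\mu$ and $w=w_\Ac$. The value of $C$ may change from line to line.

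\subsection{Bounding the ratio from below}

In this subsection $C$ may depend on $\mu$, but not on $T$ or $x$. We use Hoffman's bound \cite{hoffman}: for a fixed feasible system of linear equations and inequalities, the distance of any point to the solution set is at most a constant times its largest violation. Let $s_i(x)=c-\mu^\top B_ix$ and $r=T^{\rho_k}$.

\paragraph{The alternatives.} Suppose first that $k<\infty$. Let $P_j$ be the orthogonal projection onto $W_j^\perp$. For $-1\le j<k$ put $\eps_j=r^{-1+2^{-j-1}}\le1$. Since $T=r^{2-2^{-k}}$,
\begin{equation}\label{eq:eps}
\eps_{-1}=1,\qquad\eps_j^2=\eps_{j-1}/r\quad(0\le j<k),\qquad\eps_{k-1}=r/T .
\end{equation}
Let $\xi_0,\ldots,\xi_{k-1}$ be independent and uniform on $\{-1,1\}^d$, and define
\[
u=\sum_{j=0}^{k-1}\eps_jP_j\xi_j,\qquad q(z)^2:=\E(u^\top z)^2=\sum_{j=0}^{k-1}\eps_j^2\|P_jz\|^2 .
\]
If $k=\infty$, take instead $u=\xi_0/\sqrt T$, so that $q(z)=\|z\|/\sqrt T$. In both cases let $\Ac$ consist of $\mu$ and all values of $\mu+u$. The largest value of $\|u\|$ tends to zero, so $\Ac\subseteq\Theta$ for large $T$.

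\paragraph{Low risk forces a margin.} Define
\[
G=\{x\in\Dc_0:\ s_i(x)\ge q(B_ix)/4\text{ for all }i\in[m]\}\subseteq\Ds(\mu).
\]
For fixed $z$, the variable $Z=u^\top z$ is a Rademacher sum, so it is symmetric and $\E Z^4\le3q(z)^4$. The Paley--Zygmund inequality gives
\[
\Pb\big(Z\ge q(z)/4\big)\ge\frac12\cdot\frac{(15/16)^2}{3}>\frac17 .
\]
This also holds trivially when $q(z)=0$. Hence each $x\in\Dc_0\setminus G$ is unsafe for $\mu+u$ with probability at least $1/7$. Averaging over $u$ shows that every $\pi\in\Pc_{0.1}(\Ac)$ has $\pi(\Dc_0\setminus G)\le0.7$, and so $\pi(G)>0$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
1/T+w(x)^2\le Cg(x)/r\qquad\text{for all }x\in G .
\end{equation}

Fix $x\in G$. The set $F$ is cut out of $\Ds(\mu)$ by the inequality $\mu^\top x\le\ell^*(\mu)$. Hoffman's bound gives $\dist(x,F)\le Cg(x)$. For $i\in\Ic$ the affine function $s_i$ vanishes on $F$, and therefore
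\begin{equation}\label{eq:margin}
q(B_ix)\le4s_i(x)\le Cg(x)\qquad(i\in\Ic).
\end{equation}

\paragraph{The case $k<\infty$.} By \eqref{eq:margin}, for $1\le j\le k$,
\begin{equation}\label{eq:violation}
g(x)+\max_{i\in\Ic}\|P_{j-1}B_ix\|\le Cg(x)/\eps_{j-1}.
\end{equation}
For $1\le j<k$, the set $F_j$ is nonempty, and the left side of \eqref{eq:violation} bounds the violation by $x$ of the linear system that defines it. Since $F_j\subseteq W_j$, Hoffman's bound gives
\[
\|P_jx\|\le\dist(x,F_j)\le Cg(x)/\eps_{j-1}.
\]
This also holds for $j=0$, because $F_0=F$ and $\eps_{-1}=1$. Using the boundedness of $\Dc_0$ and then \eqref{eq:eps},
\[
w(x)^2\le C\sum_{j=0}^{k-1}\eps_j^2\|P_jx\|^2\le C\sum_{j=0}^{k-1}\eps_j^2\|P_jx\|\le Cg(x)\sum_{j=0}^{k-1}\frac{\eps_j^2}{\eps_{j-1}}\le\frac{Cg(x)}r .
\]
For $j=k$, the left side of \eqref{eq:violation} is a continuous function on the compact set $\Ds(\mu)$. It has no zero because $F_k=\emptyset$, so it is at least $1/C$. Thus $r/T=\eps_{k-1}\le Cg(x)$, and \eqref{eq:goal} follows.

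\paragraph{The case $k=\infty$.} Fix $i\in\Ic$. On $F$ we have $\mu^\top B_ix=c>0$, so $B_ix\neq0$ there. By compactness, $g(x)+\|B_ix\|\ge1/C$ on $\Ds(\mu)$. With \eqref{eq:margin}, this gives $1\le C\sqrt T\,g(x)$ for $x\in G$. Also $w(x)^2\le C/T$. These two bounds prove \eqref{eq:goal} with $r=\sqrt T$, and Lemma \ref{lem:Psilow} follows. \qed

\subsection{Bounding the ratio from above}

In this subsection constants depend only on $\Dc_0$, $\Theta$, $(B_i)$ and $c$. Let $J$, $x^\circ$, $X_j$ and $\Lambda_{ij}$ witness that $\mu\in\Theta_k(H)$. Take any $0<r<\Psi_{T,0}(\mu)$. We must show that $r\le CH^2T^{\rho_k}$, so we may assume that $r/H^2$ exceeds a large constant. Considering point masses in \eqref{eq:Psi}, we find $\Ac\ni\mu$ such that
\begin{equation}\label{eq:trap}
g(x)>r\,(1/T+w(x)^2)\qquad\text{whenever $x$ is safe for every }\nu\in\Ac .
\end{equation}
The width $w(z)=\sup_{\nu,\nu'\in\Ac}|(\nu-\nu')^\top z|$ is a seminorm on $\R^d$.

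\paragraph{A first bound on the width.} Applying \eqref{eq:trap} on the sphere of radius $\kappa$ gives $w(z)\le C\|z\|/\sqrt r$ for all $z$. Hence, with $\eps=C_1/\sqrt r$ for a suitable constant $C_1$,
\[
w(x)\le\eps\quad\text{and}\quad w(B_ix)\le\eps\qquad\text{for all }x\in\Dc_0,\ i\in[m].
\]
Since $r/H^2$ is large, we have $r\ge1$, $\alpha:=H\eps\le1/2$ and $2\eps\le c$.

\paragraph{A safe point close to an optimal action.} For $x\in F$, put $h(x)=\max_{i\in J}w(B_ix)$, with $h(x)=0$ if $J$ is empty. Define
\[
\zeta=h(x)+H\eps^2\le c,\qquad x'=(1-\alpha)x+\alpha x^\circ\in F,\qquad x''=\frac{c}{c+\zeta}\,x'\in\Dc_0 .
\]
Let $\nu\in\Ac$. For $i\notin J$, condition (i) gives $\nu^\top B_ix'\le c-\alpha/H+\eps=c$. For $i\in J$, we have $\nu^\top B_ix'\le c+w(B_ix')\le c+\zeta$. Thus $x''$ is safe for every $\nu\in\Ac$.

Since $x'$ is optimal, $g(x'')\le b\zeta/c$. Then \eqref{eq:trap} gives $r/T\le b\zeta/c$ and $w(x'')^2\le b\zeta/(cr)$. Moreover,
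\[
w(x)\le2\big(w(x')+\alpha\eps\big)\le4w(x'')+2H\eps^2 .
\]
Substituting $\eps^2=C_1^2/r$, we conclude that every $x\in F$ satisfies
\begin{equation}\label{eq:step}
r^2/T\le C\big(rh(x)+H\big),\qquad r\,w(x)\le C\big(\sqrt{rh(x)}+H\big).
\end{equation}

\paragraph{Iterating along the chain.} Let $h_j$ be the maximum of $h$ over the columns of $X_j$. Then $rh_0\le C_1\sqrt r$. By condition (iii), $h_j$ is at most $dH$ times the largest width of a column of $X_{j-1}$. The second bound in \eqref{eq:step} therefore gives, for some constant $C_2\ge1$,
\[
rh_j\le C_2H\big(\sqrt{rh_{j-1}}+H\big)\qquad(1\le j<k).
\]
Put $C_3=\max\{C_1,4C_2^2\}$. By induction, $rh_j\le C_3H^2r^{2^{-j-1}}$ for $0\le j<k$. The first bound in \eqref{eq:step}, applied to a column of $X_j$, yields
\[
r^2/T\le CH^2r^{2^{-j-1}},
\]
with $C$ independent of $j$. Take $j=k-1$, or let $j\to\infty$ if $k=\infty$. We obtain $r^{2-2^{-k}}\le CH^2T$, which proves Lemma \ref{lem:Psiup}. \qed

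\section{Proof of Theorems \ref{thm:class} and \ref{thm:minimax}}\label{app:class}

\subsection{Proof of Lemma \ref{lem:separate}}

Suppose that $k(\mu)\ge k$, and take $J=\Ic(\mu)$. Each constraint outside $J$ is strict at some point of $F$. Averaging these points gives $x^\circ\in F$ at which all of them are strict. For finite $k$, let the columns of $X_j$ be points of $F_j$ that span $W_j$, with repetitions allowed. Then \eqref{eq:chain} provides the matrices $\Lambda_{ij}$. For $k=\infty$, do the same with the stationary value of $F_j$. Conditions (i)--(iii) hold for all large $H$.

Conversely, suppose that $\mu\in\Theta_k(H)$. Condition (i) gives $\Ic(\mu)\subseteq J$. By (ii), (iii) and induction, the columns of $X_j$ lie in $F_j$ for all $j<k$. Hence $k(\mu)\ge k$.

Next, the graph of $\nu\mapsto F(\nu)$ is closed. Indeed, let $\nu_n\to\nu$ and $x_n\to x$ with $x_n\in F(\nu_n)$. Then $x\in\Ds(\nu)$. For $z\in\Ds(\nu)$ and $0<\lambda<1$, the point $\lambda z$ is safe for $\nu_n$ when $n$ is large. So $\nu^\top x\le\lambda\nu^\top z$, and letting $\lambda\to1$ gives $x\in F(\nu)$. The witnesses in (i)--(iii) are bounded and there are finitely many sets $J$. It follows that $\Theta_k(H)$ is compact.

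Now suppose that $k(\mu)<k$. By the above, $\varphi(H)=\min\{1,\dist(\mu,\Theta_k(H))\}$ is positive for all $H\ge1$, where the distance to the empty set is infinite. The relation $\nu\in\Theta_k(H)$ is expressed by finitely many quantifiers and polynomial inequalities. By the Tarski--Seidenberg theorem, $1/\varphi$ is semialgebraic. A semialgebraic function of one real variable $H$ is at most $H^N$ for some $N$ and all large $H$ \cite[Section 2.6]{bcr}. This proves the lemma. \qed

\subsection{Completing the proof of Theorem \ref{thm:class}}

Part (a) follows from Theorem \ref{thm:lower} with $\delta=0.01$ and Lemma \ref{lem:Psilow}.

For part (b), the exploration actions are always safe. The action in Line \ref{line:commit} is safe if $\mu\in\Bc_1$. By Theorem \ref{thm:upper}, the call to Safe-IR is $1/(3T)$-safe for any target class. Thus the algorithm is $(1/T)$-safe.

Assume that $\mu\in\Bc_1\cap\Bc_2$, which fails with probability at most $2/(3T)$. The radius of $\Bc_1$ tends to zero and $\Dc_0$ has finitely many vertices. So, for large $T$, the set $\conv V$ is exactly the set of minimizers of $\mu^\top x$ over $\Dc_0$. If the algorithm commits in Line \ref{line:commit}, it incurs no further regret, and $R_T=\Oc(\log^2T)$.

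If $\Ic(\mu)=\emptyset$, some $x^\circ\in F$ satisfies every constraint strictly. It is then a local, and hence a global, minimizer of $\mu^\top x$ over $\Dc_0$. For large $T$ it is safe for every $\nu\in\Bc_1\cap\Theta$, so the algorithm does commit.

Finally, suppose that the algorithm does not commit. The diameter of $\Bc_2$ is $\Otilde(T^{-1/4})$, which is eventually smaller than $(\log T)^{-N}$ for any fixed $N$. By Lemma \ref{lem:separate}, for large $T$ we have $\hat k=k(\mu)$ and $\mu\in\Mc$. Lemma \ref{lem:Psiup} gives
\[
\Psi_{T/\Gamma,\delta}(\Mc)\le\Psi_{T,0}(\Mc)\le C\,T^{\rho_{k(\mu)}}\log^2T .
\]
Here $\Gamma$ is polylogarithmic in $T$, and exploration costs $\Oc(\sqrt T)$. Theorem \ref{thm:upper} now gives $R_T=\Otilde(T^{\rho_{k(\mu)}})$ outside a further event of probability at most $1/(3T)$. \qed

\subsection{Completing the proof of Theorem \ref{thm:minimax}}

For $\mu\in\Theta$, put $\phi_l(x)=\mu^\top A^lx$. At $\mu=e_1$ the functionals $\phi_0,\ldots,\phi_{d-1}$ are the $d$ coordinates in some order. Choose $\Theta$ so small that, for all $\mu\in\Theta$, they form a basis whose dual basis $v_0,\ldots,v_{d-1}$ satisfies $\|v_l\|_\infty\le2$. Since $A^d=I$, we have $\phi_d=\phi_0$ and $Av_l=v_{l-1}$, with indices modulo $d$. As $c=1/4$, the points
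\[
z_0=-cv_0,\qquad z_l=c(v_l-v_0)\quad(1\le l\le d-1)
\]
belong to $\Dc_0$.

The constraints read $|\phi_1|\le c+\phi_0$. Hence the optimal value is $-c$, it is attained at $z_0$, and both constraints are tight on $F$. We claim that, for $0\le j\le d-1$,
\begin{equation}\label{eq:Fj}
F_j=\{x\in\Dc_0:\ \phi_0(x)=-c,\ \ \phi_1(x)=\cdots=\phi_{j+1}(x)=0\}.
\end{equation}
This is clear for $j=0$. Suppose that it holds for some $j\le d-2$. Then $F_j$ contains $z_0$ and all $z_l$ with $l\ge j+2$, so $W_j=\{\phi_1=\cdots=\phi_{j+1}=0\}$. The vectors $B_1x$ and $B_2x$ both lie in $W_j$ exactly when $x$ and $Ax$ do, that is, when $\phi_1(x)=\cdots=\phi_{j+2}(x)=0$. This proves \eqref{eq:Fj}. Now $z_0\in F_{d-2}$, while $F_{d-1}=\emptyset$ because $\phi_d=\phi_0$. The depth is $d-1=k$.

The lower bound is Theorem \ref{thm:class}(a) at $\mu=e_1$. For the upper bound, take $J=\{1,2\}$ and $x^\circ=z_0$. For $0\le j<k$, let $X_j$ have columns $z_0$ and $z_l$ for $l\ge j+2$, with repetitions. We have
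\[
Az_0=z_0-z_{d-1},\qquad Az_l=z_{l-1}-z_{d-1}\quad(l\ge2).
\]
Since $B_i=-I\pm A$, condition (iii) holds with $H=2$ for every $\mu\in\Theta$. Thus $\Theta=\Theta_k(2)$, and Lemma \ref{lem:Psiup} gives $\Psi_{T,0}(\Theta)\le CT^{\rho_k}$. Theorem \ref{thm:upper}, with $\Mc=\Theta$ and level $\delta/(K+1)$, gives $\mathfrak R_{T,\delta}(\Theta)=\Otilde(T^{\rho_k})$. \qed

\end{document}
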